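\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\begin{document}

\title[Exact rates for scaled quadratic variation]{Exact almost sure rates for scaled quadratic variation and parameter estimation of fractional diffusions}
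\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact almost sure rate of convergence of the scaled quadratic variation for differential equations driven by a multidimensional fractional Brownian motion. The result covers every Hurst index $H\in(\frac14,1)$ and every sequence of uniform partitions with $N_1<N_2<\cdots$ intervals, and it answers a question of Leahy and Nilssen. For $H<\frac34$ the rate is $\sqrt{\ln n/N_n}$, and we identify all limit points of the normalized error. The sharp constant depends on the partitions through an explicit variational formula. It agrees with the constant in the central limit theorem for dyadic partitions and is strictly smaller for $N_n=n$. For $H=\frac34$ we prove a corresponding law with a different logarithmic factor. For $H>\frac34$ the normalized error converges almost surely. We deduce exact rates and constants for the estimators of the Hurst index and of the parameters in the noise vector fields, which may enter non-linearly.
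\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Consider the problem of recovering the Hurst index $H$ and a parameter $\theta$ from one trajectory of
\begin{equation}\label{eq:rde}
\rmd y_t=u_t(y_t)\rmd t+\sum_{k=1}^K\sigma_k(y_t;\theta)\rmd\mathbf B^k_t,\qquad t\in[0,1],
\end{equation}
observed at the times $t_i=i/N$. Here $y$ takes values in $\R^d$ and $\mathbf B$ is the rough path lift of an $\R^K$-valued fractional Brownian motion (fBm). Leahy and Nilssen \cite{LN} build estimators for this problem from the scaled quadratic variation
\begin{equation}\label{eq:sqv}
\langle x\rangle^{(\gamma),N}_t=N^{-\gamma}\sum_{t_{i+1}\le t}(x_{t_{i+1}}-x_{t_i})^2 .
\end{equation}
For $H\in(\frac13,1)$ they prove in \cite[Theorem 4.6]{LN} that, almost surely and for every $\epsilon>0$,
\begin{equation}\label{eq:old}
\langle f(y)\rangle^{(1-2H),N}_t-\sum_{k=1}^K\int_0^t\sigma_k[f](y_s)^2\rmd s=
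\begin{cases}
\mathcal O(N^{-H/2+\epsilon})&\text{if }H\le\frac12,\\
\mathcal O(N^{-H(1-H)+\epsilon})&\text{if }H>\frac12,
\end{cases}
\end{equation}
where $\sigma_k[f]=\sigma_k\cdot\nabla f$. Their estimators inherit these bounds, which are never better than $N^{-1/4}$. On the basis of simulations they suspect that the bounds are not sharp, and they ask for the optimal rate \cite[Section 6]{LN}. We find this rate, including the logarithmic factor and the constant.

Almost sure convergence of \eqref{eq:sqv} for Gaussian processes goes back to \cite{Gladyshev,KG}. Almost sure upper bounds for estimators of $H$ are given in \cite{KM} for equations with $H>\frac12$, and in \cite{HS,CD} for fBm. Sharp results are known for weaker modes of convergence. Limit theorems in law or in probability for weighted variations are proved in \cite{CNW,NNT,NZ}. The works closest to our setting are those of Liu and Tindel \cite{LT} and Liu and Wang \cite{LW}, which treat controlled paths. These theorems show that the typical error is of order $N^{-1/2}$ for $H<\frac34$ and $N^{2H-2}$ for $H>\frac34$. There is also a law of the iterated logarithm for variations of fBm with unit step and growing horizon, including the critical case \cite{APP}. Self-similarity identifies that model with ours for each single $N$, but not jointly in $N$.

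The joint law is what determines the almost sure behavior. For a standard Brownian motion $B$, our theorem gives
\begin{equation}\label{eq:BM}
\limsup_{n\to\infty}\sqrt{\frac{N_n}{\ln n}}\Big(\langle B\rangle^{(0),N_n}_1-1\Big)=
\begin{cases}
2&\text{if }N_n=2^n,\\
2/\sqrt3&\text{if }N_n=n.
\end{cases}
\end{equation}
The first value is what independent Gaussian errors with the limiting variance would produce. The second is not, and we know of no earlier reference for it. The explanation is that the error has two parts. One is the average of the error over all translates of the grid, and it varies slowly with $\ln N$. The other depends on the position of the grid, and it is almost uncorrelated even for $N$ and $N+1$.

Our results hold for any sequence $N_1<N_2<\cdots$ and any $H\in(\frac14,1)$, which is the whole range in which multidimensional fBm has a canonical lift. Write $\clE^N_t$ for the left-hand side of \eqref{eq:old}, and let $V_s=\sum_k\sigma_k[f](y_s)^2$.
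\begin{enumerate}
\item For $H<\frac34$ we prove that, almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac{N_n}{2\ln n}}\,\clE^{N_n}_t=\kappa\Big(\int_0^tV_s^2\rmd s\Big)^{1/2},
\qquad
\kappa=\max_{0\le p\le1}\Big(\sqrt{v_0\,\sfa(p)}+\sqrt{v_1p}\Big).
\]
The numbers $v_0,v_1>0$ are the explicit variances of the two parts of the error. The function $\sfa$ records how the $N_n$ are distributed among the intervals $[2^j,2^{j+1})$; see Definition \ref{def:rates}.
\item For $H=\frac34$ the same statement holds with $\kappa=\frac34$ and with $\ln n$ replaced by another explicit sequence. For $N_n=n$ and for $N_n=2^n$ this sequence is $\ln N_n\,\ln\ln\ln N_n$. In both (1) and (2) we find all limit points of the normalized error in the uniform norm.
\item For $H>\frac34$ we show that $N^{2-2H}\clE^N$ converges uniformly, almost surely. The limit is an integral against a Rosenblatt process plus two terms that come from the drift. This is an almost sure form of the non-central limit theorems of \cite{NNT,NZ}.
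\item We obtain the exact rates and constants for the estimators of $H$ and $\theta$ from \cite{LN}. We also allow non-linear dependence on $\theta$, for which no rate is given there.
\end{enumerate}
Items (1)--(3) form Theorem \ref{thm:main}, and item (4) consists of Theorems \ref{thm:H} and \ref{thm:theta}. A single null set serves for all equations, initial values and test functions. We assume slightly more regularity than \cite{LN}: the test function is $C^3$ rather than $C^2$ when $H\le\frac12$, and the drift is H\"older continuous along the solution when $H\ge\frac12$. We also work with the canonical lift. Remark \ref{rem:needed} shows that first-order control, which is all that \cite{LN} uses, cannot give our rate when $H<\frac12$. The word ``exact'' refers to these particular statistics; we make no claim about optimality among all estimators.

Several ideas in the proof come from earlier work. The passage from unweighted to weighted sums is an almost sure counterpart of the transfer principle of Liu and Tindel \cite{LT}. It requires a priori bounds with no logarithmic loss, which we obtain by conditioning on a coarse grid. The formula for $\kappa$ has the form of the ground state energy in Derrida's generalized random energy model with two levels \cite{Derrida}, and the grid-dependent part of the error behaves like the maximum of a periodogram \cite{ACH}. Our lower bounds use the interpolation proof of the Sudakov--Fernique inequality \cite{Chatterjee,NPV}. The normalization at $H=\frac34$ is of the kind found in the law of the iterated logarithm for subsequences \cite{Weber}.

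Section 2 fixes notation and collects the Gaussian tools. Section 3 is pathwise. It reduces the error to a weighted sum and proves the transfer theorem. Section 4 contains the probabilistic analysis and the main theorem. Section 5 treats the estimators, and Section 6 evaluates the constants in examples.

\section{Notation and preliminaries}

\subsection{Notation and conventions}
We work on $[0,1]$; other horizons reduce to this one by self-similarity. Throughout, $N_1<N_2<\cdots$ is an arbitrary sequence of positive integers, so that $N_n\ge n$. Given $N$, we write $t_i=i/N$ and $J(N)=\lfloor\log_2N\rfloor$.

Let $\clD_j$ be the set of intervals $[i2^{-j},(i+1)2^{-j})\subset[0,1)$, and let $\fl sj=2^{-j}\lfloor2^js\rfloor$. If $j\le J(N)$, then an interval $I\in\clD_j$ contains at most $2N|I|$ of the points $t_i$. We write $\delta x_{st}=x_t-x_s$, we denote the $\alpha$-H\"older seminorm by $[x]_\alpha$, and we put $\|x\|_\alpha=\|x\|_\infty+[x]_\alpha$.

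The space $\Sym$ of symmetric $K\times K$ matrices carries the inner product $\phi:\psi=\operatorname{tr}(\phi\psi)$. The norm of $L^2([0,1];\Sym)$ is $\|\cdot\|$, and its closed unit ball is $\mathcal K$. A \emph{step function} is a map $[0,1)\to\Sym$ that is constant on the intervals of some $\clD_j$; we extend it by zero to $\R$. For a $\Sym$-valued measure $\mu$ we write $\mu(\phi)=\int\phi:\rmd\mu$, and $|\mu|$ is its total variation measure.

The norm of $L^2(\Omega)$ is $\|\cdot\|_2$. Bounds for tensor-valued random variables are meant entry by entry. Constants $C,c>0$ may change from line to line. They are deterministic in moment bounds, and $C$ may be random in almost sure bounds.

\subsection{Fractional Brownian motion}
Let $B$ be an $\R^K$-valued fBm with $H\in(\frac14,1)$. We may assume that it is defined on all of $\R$. It is then given by an isonormal process $g\mapsto B(g)$ over a real Hilbert space $\mathfrak H$ with norm
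\[
\|g\|_{\mathfrak H}^2=c_H\int_\R|\hat g(\xi)|^2|\xi|^{1-2H}\rmd\xi,\qquad \hat g(\xi)=\int g_se^{-2\pi\rmi\xi s}\rmd s .
\]
The Fourier transform identifies $\mathfrak H$ with the space of all Hermitian functions $\hat g$ for which this integral is finite. For $N>0$ and $s\in\R$ put $X^N_s=N^H\delta B_{s,s+1/N}$. Then $\E(X^N_s\otimes X^N_t)=\rho(N(t-s))\Id$, where
\[
\rho(x)=\tfrac12\big(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H}\big),\qquad x\in\R.
\]
We have $|\rho(x)|\le C(1+|x|)^{2H-2}$, and $\rho$ has compact support if $H=\frac12$.

For $H\le\frac12$, let $\bbB$ be the second level of the canonical lift \cite{CQ}, \cite[Chapter 15]{FV}. It is continuous, and $\bbB_{st}$ is the $L^2$-limit of the iterated integrals of the dyadic piecewise linear approximations of $B$. Thus $\bbB_{st}$ lies in the sum of the Wiener chaoses of orders $0$ and $2$, it is measurable with respect to the increments of $B$ on $[s,t]$, and its symmetric part is $\frac12\delta B_{st}\otimes\delta B_{st}$. Moreover, $\|\bbB_{st}\|_2\le C|t-s|^{2H}$. After discarding a null set, we have $\delta B_{st}=\mathcal O(|t-s|^\alpha)$ and $\bbB_{st}=\mathcal O(|t-s|^{2\alpha})$ for every $\alpha<H$.

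\subsection{Controlled rough paths and rough differential equations}\label{sec:controlled}
Following \cite{Gubinelli}, we write $w\in\mathscr D^{2\alpha}_B$ if there is $w'\in C^\alpha$ such that $w^\sharp_{st}:=\delta w_{st}-w'_s\delta B_{st}=\mathcal O(|t-s|^{2\alpha})$. The next definition refers to a fixed sample path, so no measurability or adaptedness is involved.

\begin{definition}\label{def:classes}
If $H>\frac12$, let $\mathscr W$ be the class of paths that lie in $C^\alpha$ for all $\alpha<H$. If $H\le\frac12$, let $\mathscr W$ be the class of paths that lie in $\mathscr D^{2\alpha}_B$ for all $\alpha<H$.

A real path $x$ belongs to $\mathscr X$ if there are paths $x^\circ,x',x''$ such that, for all $\alpha<H$,
\begin{equation}\label{eq:expansion}
\delta x_{st}=\int_s^tx^\circ_r\rmd r+x'_s\delta B_{st}+
\begin{cases}
\mathcal O(|t-s|^{2\alpha})&\text{if }H>\frac12,\\
x''_s\bbB_{st}+\mathcal O(|t-s|^{3\alpha})&\text{if }H\le\frac12.
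\end{cases}
\end{equation}
Here $x'\in\mathscr W$, $x''\in C^\alpha$, and $x^\circ$ is bounded and measurable. If $H\ge\frac12$, we also require that $x^\circ\in C^\chi$ for some $\chi>\min(H-\frac12,1-H)$. For $x\in\mathscr X$ we put
\[
\clE^N_t(x)=\langle x\rangle_t^{(1-2H),N}-\int_0^t|x'_s|^2\rmd s .
\]
\end{definition}

The class $\mathscr W$ is closed under sums and products. Any $\chi>\frac14$ is admissible.

Whenever we consider \eqref{eq:rde}, we assume the following. The drift $u$ is continuous. If $H\ge\frac12$, it is also locally $\chi$-H\"older in time and locally Lipschitz in space. If $H\le\frac12$, the vector fields $\sigma_k$ are $C^2$ and test functions $f$ are $C^3$; if $H>\frac12$, they are $C^1$ and $C^2$, respectively. By a solution we mean a path $y$ that satisfies \eqref{eq:expansion} with $y^\circ=u(y)$, $y'=(\sigma_k(y))_k$ and $y''=(\sigma_l[\sigma_k](y))_{l,k}$. Young and rough solutions have this property, also for $H\le\frac13$. Taylor's formula and the identity for the symmetric part of $\bbB$ show that $f(y)\in\mathscr X$, with
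\[
f(y)^\circ=u[f](y),\qquad f(y)'=(\sigma_k[f](y))_k,\qquad f(y)''=(\sigma_l[\sigma_k[f]](y))_{l,k}.
\]

\subsection{Wiener chaos}
We refer to \cite{NP} for background. Suppose that for each $N$ we are given at most $CN^C$ random variables in the sum of the chaoses of order at most three. Hypercontractivity and the Borel--Cantelli lemma imply that, almost surely, for every $\epsilon>0$,
\begin{equation}\label{eq:hyper}
|F|\le C_\epsilon N^\epsilon\|F\|_2\quad\text{for all $N$ and all $F$ in the $N$-th family}.
\end{equation}

An element $F$ of the second chaos corresponds to a symmetric Hilbert--Schmidt operator $T_F$ on $\mathfrak H$. If $\lambda_i$ are the eigenvalues, then $F=\sum_i\lambda_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$. We put $\|F\|_\op=\max_i|\lambda_i|$, so that $\|F\|_\op\le\|F\|_2$. For $0<2s\|F\|_\op<1$ we have $\ln\E e^{sF}\le\frac12s^2\|F\|_2^2/(1-2s\|F\|_\op)$. As in \cite{LM}, optimizing in $s$ gives
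\begin{equation}\label{eq:tail}
\bbP\big(F>\|F\|_2\sqrt{2z}+2\|F\|_\op\,z\big)\le e^{-z},\qquad z>0 .
\end{equation}
If $F$ is the last term of a martingale, then Doob's inequality shows that \eqref{eq:tail} also holds for the maximum of the martingale, with the same threshold.

The next lemma is a quantitative variant of \cite[Theorem 2.1]{NPV}, and it is proved by the same interpolation.

\begin{lemma}\label{lem:SF}
Let $F_1,\dots,F_m$, $m\ge2$, lie in the second chaos, with $\|F_i\|_2\le\varsigma$ and $\|F_i\|_\op\le\epsilon$. Let $G$ be a centered Gaussian vector with $\E(G_i-G_j)^2\le\E(F_i-F_j)^2$ for all $i,j$. Then, for a universal constant $C$,
\[
\E\max_iF_i\ge\E\max_iG_i-C\sqrt{\varsigma\epsilon}\,\ln m .
\]
\end{lemma}
\begin{proof}
Take $G$ independent of $F$. For $\tau>0$ let $\Phi(x)=\tau^{-1}\ln\sum_ie^{\tau x_i}$ and $\psi(s)=\E\Phi(\sqrt sF+\sqrt{1-s}\,G)$. Let $p_i$ be the value of $\partial_i\Phi$ at $\sqrt sF+\sqrt{1-s}\,G$, so that $p_i\ge0$ and $\sum_ip_i=1$. With $\nabla$ denoting the Malliavin derivative, Gaussian integration by parts gives
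\[
\psi'(s)=\frac\tau4\,\E\sum_{i,j}p_ip_j\Big(\tfrac12\|\nabla(F_i-F_j)\|_{\mathfrak H}^2-\E(G_i-G_j)^2\Big)\ge-\frac\tau4\,\E\max_{i,j}|V_{ij}|,
\]
where $V_{ij}=\frac12\|\nabla(F_i-F_j)\|_{\mathfrak H}^2-\E(F_i-F_j)^2$. This is the element of the second chaos with operator $2(T_{F_i}-T_{F_j})^2$. Hence $\|V_{ij}\|_2\le8\varsigma\epsilon$, and \eqref{eq:tail} yields $\E\max|V_{ij}|\le C\varsigma\epsilon\ln m$. Since $0\le\Phi(x)-\max_ix_i\le\tau^{-1}\ln m$, the choice $\tau=(\varsigma\epsilon)^{-1/2}$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:fatou}
Let $F_k$ lie in the second chaos, with $\|F_k\|_2\le C$ and $\|F_k\|_\op\le Ck^{-c}$. Let $\kappa>0$ and $L=\limsup_kF_k/\sqrt{2\ln k}$. If $L\le\kappa$ almost surely and $\limsup_n\E\max_{k\le n}F_k/\sqrt{2\ln n}\ge\kappa$, then $L=\kappa$ almost surely.
\end{lemma}
\begin{proof}
Let $W=\sup_{k\ge2}|F_k|/\sqrt{\ln k}$. By \eqref{eq:tail} with $z=x\ln k$, we have $\bbP(W>Cx)\le2\sum_{k\ge2}k^{-x}$ for $x\ge2$. Thus $W$ is integrable. The variables $\max_{k\le n}F_k/\sqrt{2\ln n}$ are dominated by $|F_1|+W$, and their upper limit is $L^+=\max(L,0)$. Fatou's lemma gives $\E L^+\ge\kappa$, while $L^+\le\kappa$.
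\end{proof}

\section{Scaled quadratic variation}

In this section the sample path of $(B,\bbB)$ is fixed. The error for a controlled path will be expressed through the $\Sym$-valued measure
\[
S_N=N^{-1/2}\sum_{i=0}^{N-1}\big(X^N_{t_i}\otimes X^N_{t_i}-\Id\big)\,\boldsymbol\delta_{t_i},
\]
where $\boldsymbol\delta_t$ is the Dirac mass at $t$.

\subsection{Integration of controlled paths against oscillating measures}
The proof of \eqref{eq:old} uses only the supremum norm and the total variation of $t\mapsto S_N([0,t))$. We keep track of all scales. For a finite vector-valued measure $\mu$ on $[0,1)$, exponents $\alpha,\beta\in(0,1)$ and an integer $J\ge0$, define
\begin{align*}
[\mu]_{\beta,J}&=\max_{j\le J}\max_{I\in\clD_j}\frac{|\mu(I)|}{|I|^\beta}+\max_{I\in\clD_J}\frac{|\mu|(I)}{|I|^\beta},\\
[B;\mu]_{\alpha,\beta,J}&=\max_{j\le m\le J}\max_{I\in\clD_j}\frac{2^{m\alpha}}{|I|^\beta}\Big|\int_I(B_s-B_{\fl sm})\otimes\mu(\rmd s)\Big| .
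\end{align*}
Note that $[\mu]_{\beta,J}\le2[\mu]_{\beta,J+1}$ and that the second quantity increases with $J$ and $\beta$.

\begin{lemma}\label{lem:sewing}
Consider one of the following two situations, with $\alpha<H$ in the second.
\begin{enumerate}[(i)]
\item $w\in C^\alpha$. Put $w^j_s=w_{\fl sj}$, $r=\alpha$ and $M=[\mu]_{\beta,J}$.
\item $\alpha\le\frac12$ and $w\in\mathscr D_B^{2\alpha}$. Put $w^j_s=w_{\fl sj}+w'_{\fl sj}(B_s-B_{\fl sj})$, $r=2\alpha$ and $M=[\mu]_{\beta,J}+[B;\mu]_{\alpha,\beta,J}$.
\end{enumerate}
Then there is $C_w$, independent of $\mu$ and $J$, such that for all $0\le j\le J$,
\[
\sup_{t\le1}\Big|\int_{[0,t)}w\,\rmd\mu-\int_{[0,\fl tj)}w^j\rmd\mu\Big|\le C_wM\sum_{i=j}^J2^{i(1-r-\beta)} .
\]
\end{lemma}
\begin{proof}
Let $T_i=\int_{[0,\fl ti)}w^i\rmd\mu$. For $i<J$,
\[
T_{i+1}-T_i=\int_{[0,\fl ti)}(w^{i+1}-w^i)\rmd\mu+\int_{[\fl ti,\fl t{i+1})}w^{i+1}\rmd\mu .
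\]
The second domain is empty or belongs to $\clD_{i+1}$, so the second term is at most $C_wM2^{-i\beta}$. Let $[a,b)\in\clD_i$ have midpoint $v$. The function $w^{i+1}-w^i$ vanishes on $[a,v)$. At $s\in[v,b)$ it equals $\delta w_{av}$ in case (i), and $w^\sharp_{av}+\delta w'_{av}\delta B_{vs}$ in case (ii). Its integral over $[a,b)$ is therefore at most $C_wM2^{-i(r+\beta)}$. There are at most $2^i$ such intervals and $r\le1$, so $|T_{i+1}-T_i|\le C_wM2^{i(1-r-\beta)}$. Finally,
\[
\Big|\int_{[0,t)}w\,\rmd\mu-T_J\Big|\le\|w-w^J\|_\infty|\mu|([0,1))+\|w\|_\infty|\mu|([\fl tJ,t))\le C_wM2^{J(1-r-\beta)}.\qedhere
\]
\end{proof}

In particular, case (i) with $j=0$ shows that if $w\in C^\alpha$ and $\alpha+\beta<1$, then
\begin{equation}\label{eq:subyoung}
\sup_{t\le1}\Big|\int_{[0,t)}w\,\rmd\mu\Big|\le C_w[\mu]_{\beta,J}\,2^{J(1-\alpha-\beta)} .
\end{equation}

\begin{theorem}\label{thm:transfer}
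Let $\alpha<H$, $\beta\le\frac12$ and $J_n\to\infty$. Let $\mu_n$ be $\Sym$-valued measures with $\sup_n[\mu_n]_{\beta,J_n}<\infty$. Suppose that there is $\xi\in C^{1/2}$ such that $\mu_n([a,b))\to\delta\xi_{ab}$ for every dyadic interval $[a,b)$. If $H>\frac12$, assume that $\alpha+\beta>1$. If $H\le\frac12$, assume that $2\alpha+\beta>1$, that $\sup_n[B;\mu_n]_{\alpha,\beta,J_n}<\infty$, and that $\xi$ is absolutely continuous. Then, for every $\Sym$-valued $w\in\mathscr W$,
\[
\int_{[0,t)}w:\rmd\mu_n\longrightarrow\int_0^tw_s:\rmd\xi_s\qquad\text{uniformly in }t\in[0,1].
\]
The limit is a Young integral if $H>\frac12$ and a Lebesgue integral otherwise.
\end{theorem}
\begin{proof}
Use case (i) of Lemma \ref{lem:sewing} if $H>\frac12$ and case (ii) otherwise. In case (ii), let $I\in\clD_j$ and $j\le m\le J_n$. Replacing $B_s$ by $B_{\fl sm}$ changes $\int_IB_s\otimes\mu_n(\rmd s)$ by at most $C2^{-m\alpha}$. Letting $n\to\infty$ and then $m\to\infty$, we see that this integral converges to $\int_IB_s\otimes\rmd\xi_s$.

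In both cases it follows that, for fixed $j$,
\[
\int_{[0,\fl tj)}w^j:\rmd\mu_n\longrightarrow\int_0^{\fl tj}w^j:\rmd\xi .
\]
This convergence is uniform because $\fl tj$ takes finitely many values. As $j\to\infty$, the right-hand side converges uniformly to $\int_0^tw:\rmd\xi$. Since $r+\beta>1$, the error in Lemma \ref{lem:sewing} is at most $C2^{-j(r+\beta-1)}$ for all $n$ with $J_n\ge j$.
\end{proof}

\subsection{Expansion of the error for controlled paths}
For $H\le\frac12$, the terms of the next order are described by the measure
\begin{equation}\label{eq:nu}
\nu_N=\sum_{i=0}^{N-1}\zeta^N_i\boldsymbol\delta_{t_i},\qquad
\zeta^N_i=\Big(N^{2H-1}\delta B_{t_it_{i+1}}\otimes\bbB_{t_it_{i+1}},\ \int_{t_i}^{t_{i+1}}\delta B_{t_is}\rmd s\Big).
\end{equation}

\begin{proposition}\label{prop:reduction}
If $H\le\frac12$, assume that
\begin{equation}\label{eq:nubound}
[\nu_N]_{1/2,J(N)}=\mathcal O(N^{-1/2-\alpha})\qquad\text{for every }\alpha<H .
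\end{equation}
Then, for all $w\in\mathscr W$ and $x\in\mathscr X$, uniformly in $t$,
\begin{gather}
\frac1N\sum_{t_i<t}w_{t_i}-\int_0^tw_s\rmd s=o(N^{-1/2}),\label{eq:riemann}\\
\clE^N_t(x)=N^{-1/2}\int_{[0,t)}x'\otimes x':\rmd S_N+
\begin{cases}
o(N^{-1/2})&\text{if }H<\frac34,\\
N^{2H-2}\big(\mathcal J_t(x)+o(1)\big)&\text{if }H\ge\frac34,
\end{cases}\label{eq:reduction}
\end{gather}
where $\mathcal J_t(x)=2\int_0^tx^\circ_sx'_s\rmd B_s+\int_0^t(x^\circ_s)^2\rmd s$.
\end{proposition}
\begin{proof}
Put $h=1/N$. All sums run over $t_i<t$, and $\alpha<H$ is taken as close to $H$ as needed. If $H\le\frac12$, then \eqref{eq:subyoung} and \eqref{eq:nubound} show that
\begin{equation}\label{eq:nuint}
\int_{[0,t)}v\,\rmd\nu_N=\mathcal O(h^{2\alpha})=o(h^{1/2})\qquad\text{for every }v\in C^\alpha,
\end{equation}
because $H>\frac14$. In this case the left-hand side of \eqref{eq:riemann} equals $-\sum w'_{t_i}\int_{t_i}^{t_{i+1}}\delta B_{t_is}\rmd s+\mathcal O(h^{2\alpha})$, and \eqref{eq:nuint} applies. If $H>\frac12$, the left-hand side is $\mathcal O(h^\alpha)$. This proves \eqref{eq:riemann}.

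Adding the interval that contains $t$ changes $\langle x\rangle_t^{(1-2H),N}$ by $\mathcal O(h^{1-2H+2\alpha})=o(h^{1/2})$. Put
\[
p_i=x'_{t_i}\delta B_{t_it_{i+1}},\qquad d_i=\int_{t_i}^{t_{i+1}}x^\circ_s\rmd s,\qquad e_i=x''_{t_i}\bbB_{t_it_{i+1}} .
\]
By \eqref{eq:expansion}, the difference $(\delta x_{t_it_{i+1}})^2-(p_i+d_i)^2$ is $\mathcal O(h^{3\alpha})$ if $H>\frac12$, and it is $2p_ie_i+\mathcal O(h^{4\alpha})$ if $H\le\frac12$. After summation and multiplication by $h^{1-2H}$, the remainders contribute $\mathcal O(h^{3\alpha-2H})$ and $\mathcal O(h^{4\alpha-2H})$, respectively. Each is $o(h^{1/2})$ in its range of $H$. The sum $h^{1-2H}\sum p_ie_i$ is of the form \eqref{eq:nuint}. Moreover,
\[
h^{1-2H}\sum p_i^2=h\sum|x'_{t_i}|^2+h^{1/2}\int_{[0,t)}x'\otimes x':\rmd S_N ,
\]
and \eqref{eq:riemann} applies to $|x'|^2$.

It remains to treat $\Delta=h^{1-2H}\sum(2p_id_i+d_i^2)$. If $H<\frac12$, then $\Delta=\mathcal O(h^{1-2H+\alpha})=o(h^{1/2})$. If $H\ge\frac12$, we may assume $\chi<\alpha$. Then $x^\circ x'\in C^\chi$ and
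\[
\Delta=h^{2-2H}\Big(2\sum x^\circ_{t_i}x'_{t_i}\delta B_{t_it_{i+1}}+h\sum(x^\circ_{t_i})^2\Big)+\mathcal O(h^{1-2H+\alpha+\chi}).
\]
For $H\ge\frac34$ we have $\alpha+\chi>1$. The bracket then converges uniformly to $\mathcal J_t(x)$ by Young's theorem, and the remainder is $o(h^{2-2H})$. For $\frac12\le H<\frac34$ we may assume $H-\frac12<\chi<1-H$. The measure $\mu=\sum_{i<N}\delta B_{t_it_{i+1}}\boldsymbol\delta_{t_i}$ satisfies $[\mu]_{\alpha,J(N)}\le C$, so the bracket is $\mathcal O(h^{\alpha+\chi-1})$ by \eqref{eq:subyoung}. Hence $\Delta=\mathcal O(h^{1-2H+\alpha+\chi})=o(h^{1/2})$.
\end{proof}

\section{Exact rates in the fractional Brownian motion setting}

We now study the random measures $S_{N_n}$. For the estimation of $H$ we will also need
\[
\tilde S_N=S_N-2^{-1/2}S_{2N}.
\]

\begin{definition}\label{def:rates}
Let $m_{n,j}$ be the number of $k\le n$ for which $N_k$ lies in the \emph{octave} $[2^j,2^{j+1})$. For $p\ge0$ and $v_0,v_1>0$ define
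\begin{gather*}
\Lambda_n(p)=\sum_{j\ge0}\min(1,n^{-p}m_{n,j}),\qquad\sfa(p)=\limsup_{n\to\infty}\frac{\ln\Lambda_n(p)}{\ln n},\\
\kappa(v_0,v_1)=\max_{0\le p\le1}\Big(\sqrt{v_0\,\sfa(p)}+\sqrt{v_1p}\Big).
\end{gather*}
For $H<\frac34$ let $q=2\rho^2$ and $\tilde q(x)=3\rho(x)^2-2^{1-2H}(\rho(x)+\rho(x-1))^2$. Put
\begin{equation}\label{eq:v}
v_0=\int_\R q(x)\rmd x,\qquad v_1=\sum_{k\in\mathbb Z}q(k)-\int_\R q(x)\rmd x,
\end{equation}
and define $\tilde v_0,\tilde v_1$ in the same way from $\tilde q$. Let $\ell_n$ be the number of distinct values of $\lfloor\log_2\ln N_k\rfloor$, $2\le k\le n$. Finally, set
\[
\Gamma_n=\begin{cases}
\kappa(v_0,v_1)\sqrt{2\ln n}&\text{if }H<\frac34,\\
\frac34\sqrt{2\ln N_n\,\ln\ell_n}&\text{if }H=\frac34,\\
N_n^{2H-3/2}&\text{if }H>\frac34,
\end{cases}
\qquad
\tilde\Gamma_n=\begin{cases}
\kappa(\tilde v_0,\tilde v_1)\sqrt{2\ln n}&\text{if }H<\frac34,\\
(1-2^{2H-2})\Gamma_n&\text{if }H\ge\frac34.
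\end{cases}
\]
\end{definition}

Lemma \ref{lem:split} shows that $v_0,v_1,\tilde v_0,\tilde v_1$ are positive. We only consider $n$ large enough that $\Gamma_n>0$.

\begin{remark}\label{rem:profile}
We have $\min(1,n^{1-p})\le\Lambda_n(p)\le n^{1-p}$, and $n^{p-p'}\Lambda_n(p)\le\Lambda_n(p')\le\Lambda_n(p)$ for $p<p'$. Hence $\sfa$ is Lipschitz, $\sfa(p)\le1-p$ for all $p$, and $\sfa\ge0$ on $[0,1]$. It follows that
\[
\sqrt{v_1}\le\kappa(v_0,v_1)\le\sqrt{v_0+v_1}.
\]
For the values \eqref{eq:v}, $v_0+v_1$ is the variance in the Breuer--Major theorem \cite{BM}.
\end{remark}

The H\"older continuity of $B$ gives, for every $H$ and every $\beta<\frac12$,
\begin{equation}\label{eq:atoms}
\max_{I\in\clD_{J(N)}}|S_N|(I)=\mathcal O(N^{-\beta}).
\end{equation}
We will often use the following identity. If $X,X'$ are jointly Gaussian and centered with $\E(X\otimes X')=r\,\Id$, and $\phi,\psi\in\Sym$, then $\operatorname{Cov}(\phi:X\otimes X,\psi:X'\otimes X')=2r^2\phi:\psi$. For example, if $\phi$ is deterministic and vanishes outside $[0,1)$, then
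\begin{equation}\label{eq:variance}
\E S_N(\phi)^2=\sum_{|k|<N}2\rho(k)^2\,\frac1N\sum_i\phi_{i/N}:\phi_{(i+k)/N}.
\end{equation}

\subsection{The case $H<3/4$}
We begin with an abstract result that produces the constant $\kappa$.

\begin{proposition}\label{prop:twolevel}
Let $v_0,v_1>0$ and $F_N=A_N+R_N$, where $A_N$ and $R_N$ lie in the second chaos and $\|A_N\|_\op+\|R_N\|_\op\le CN^{-c}$. Suppose that for every $\eta>0$ there is an integer $D$ such that, for $N,M\ge D$:
\begin{enumerate}[(a)]
\item $|\E A_N^2-v_0|$, $|\E R_N^2-v_1|$ and $|\E A_NR_M|$ are at most $\eta$;
\item $\|A_N-A_M\|_2\le\eta$ if $|\log_2(N/M)|\le1/D$;
\item $|\E F_NF_M|\le\eta$ if $|\log_2(N/M)|\ge D$;
\item for each $N$, there are at most $D$ values of $M$ with $|\E R_NR_M|>\eta$.
\end{enumerate}
Then $\limsup_nF_{N_n}/\sqrt{2\ln n}=\kappa(v_0,v_1)$ almost surely.
\end{proposition}
\begin{proof}
Write $\kappa=\kappa(v_0,v_1)$. We verify the two hypotheses of Lemma \ref{lem:fatou}. Fix $\eta\in(0,v_1/6)$ and the corresponding $D$.

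\emph{Upper bound.} For each power of two $n$, sort the indices $k\in(n/2,n]$ into classes according to the value of $\lfloor D\log_2N_k\rfloor$. Let $k^*$ be the least index in the class of $k$, and put
\[
x_k=\frac{(A_{N_{k^*}})^+}{\sqrt{2v_0\ln n}},\qquad y_k=\frac{(R_{N_k})^+}{\sqrt{2v_1\ln n}} .
\]
Apply \eqref{eq:tail} with $z=2\ln n$ to $A_{N_k}-A_{N_{k^*}}$. By (b) and the Borel--Cantelli lemma, almost surely, for all large $k$,
\begin{equation}\label{eq:xy}
F_{N_k}/\sqrt{2\ln n}\le\sqrt{v_0}\,x_k+\sqrt{v_1}\,y_k+2\eta .
\end{equation}
Fix $x,y\ge0$. If $x_k\ge x$ and $y_k\ge y$, then
\[
xv_0^{-1/2}A_{N_{k^*}}+yv_1^{-1/2}R_{N_k}\ge(x^2+y^2)\sqrt{2\ln n}.
\]
Since (a) holds for every $\eta$, the left-hand side has variance $x^2+y^2+o(1)$. Its operator norm is $\mathcal O(n^{-c})$. By \eqref{eq:tail}, the event has probability at most $n^{-x^2-y^2+o(1)}$, uniformly in $k$. In particular $\bbP(x_k\ge x)\le n^{-x^2+o(1)}$. The variable $x_k$ is constant on each class, and each octave meets at most $D$ classes. Therefore
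\begin{align*}
\bbP\big(x_k\ge x,\ y_k\ge y\text{ for some }k\in(n/2,n]\big)
&\le n^{-x^2+o(1)}\sum_{\text{classes }Q}\min(1,n^{-y^2}\#Q)\\
&\le Dn^{-x^2+o(1)}\Lambda_n(y^2).
\end{align*}
If $x^2>\sfa(y^2)$, this is summable over powers of two. So, almost surely, for all rational $x,y\ge0$ with $x^2>\sfa(y^2)$, only finitely many $k$ satisfy $x_k\ge x$ and $y_k\ge y$. The choices $(2,0)$ and $(0,2)$ show that the sequence $(x_k,y_k)$ is bounded. Since $\sfa$ is continuous, every limit point $(x,y)$ satisfies $x^2\le\sfa(y^2)$. This forces $y^2\le1$ and $\sqrt{v_0}\,x+\sqrt{v_1}\,y\le\kappa$. By \eqref{eq:xy}, $\limsup_kF_{N_k}/\sqrt{2\ln k}\le\kappa+2\eta$.

\emph{Lower bound.} Let $p$ attain the maximum that defines $\kappa$. Then $\sfa(p)+p>0$. Let $n\to\infty$ along a subsequence on which $\Lambda_n(p)=n^{\sfa(p)+o(1)}$. Run through the octaves in increasing order and merge them into groups, closing a group as soon as it contains at least $n^p$ of the numbers $N_1,\dots,N_n$. Let $g\ge1$ be the number of closed groups. Each contributes at most $2$ to $\Lambda_n(p)$, and the remaining octaves contribute at most $1$. Hence $g\ge\Lambda_n(p)/3$.

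We now discard some of the numbers. Keep the groups with labels $g,g-(D+1),g-2(D+1),\dots$ that exceed $g/2$. In each of them keep the larger half of its elements, rounded up. By (d), a greedy selection among these yields a subset on which $|\E R_NR_M|\le\eta$ for $N\ne M$, and which contains at least a fraction $1/(D+1)$ of them. We are left with
\[
m_0=\lceil g/(2D+2)\rceil\ \text{ groups of }\ m_1=\lceil n^p/(2D+2)\rceil\ \text{ elements each}.
\]
Every element $N_k$ of the larger halves satisfies $N_k\ge k\ge gn^p/4$, which is at least a fixed positive power of $n$. So (a)--(d) do apply for large $n$, and the operator norms are bounded by a negative power of $n$.

For distinct retained $N,M$ in the same group, (a) gives
\[
\E(F_N-F_M)^2\ge\E(R_N-R_M)^2+2\E(A_N-A_M)(R_N-R_M)\ge2(v_1-6\eta).
\]
Different retained groups are separated by at least $D$ octaves. For $N,M$ in different groups, (a) and (c) therefore give $\E(F_N-F_M)^2\ge2(v_0+v_1-6\eta)$. We may thus apply Lemma \ref{lem:SF} with
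\[
G_{ij}=\sqrt{v_0}\,\zeta_i+\sqrt{v_1-6\eta}\,\zeta_{ij},\qquad i\le m_0,\ j\le m_1,
\]
where all $\zeta_i,\zeta_{ij}$ are independent standard normal variables. The expected maximum of $m$ such variables is at least $\sqrt{2\ln m}-C$. Choosing first the $i$ that maximizes $\zeta_i$, and then the $j$ that maximizes $\zeta_{ij}$, we obtain
\[
\E\max_{k\le n}F_{N_k}\ge\sqrt{2v_0\ln m_0}+\sqrt{2(v_1-6\eta)\ln m_1}-C .
\]
Divide by $\sqrt{2\ln n}$ and let $n\to\infty$. Letting $\eta\to0$ in both bounds completes the proof.
\end{proof}

Let $H<\frac34$, and let $\phi$ be deterministic and vanish outside a dyadic interval $I$ with $|I|\ge1/N$. Then
\begin{equation}\label{eq:basic}
\|S_N(\phi)\|_2\le C\|\phi\|_\infty|I|^{1/2},\qquad\|S_N(\phi)\|_\op\le C\|\phi\|_\infty N^{-c_0},\qquad c_0=\min(\tfrac12,\tfrac32-2H).
\end{equation}
The first bound follows from \eqref{eq:variance}. For the second, the quadratic form of the operator at a unit vector $g$ is at most $N^{-1/2}\|\phi\|_\infty\sum_i|\E(X^N_{t_i}B(g))|^2$ in absolute value. The sum is at most the norm of the matrix $(\rho(i-j))_{i,j<N}$. By Schur's test, this norm is at most $\sum_{|k|<N}|\rho(k)|\le CN^{(2H-1)^+}$.

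\begin{lemma}\label{lem:split}
Let $H<\frac34$. The numbers $v_0,v_1,\tilde v_0,\tilde v_1$ are positive. For every step function $\phi$, almost surely,
\begin{equation}\label{eq:scalar}
\limsup_{n\to\infty}S_{N_n}(\phi)/\Gamma_n=\limsup_{n\to\infty}\tilde S_{N_n}(\phi)/\tilde\Gamma_n=\|\phi\| .
\end{equation}
\end{lemma}
\begin{proof}
Assume $\|\phi\|=1$ and write $F_N=S_N(\phi)$. The Fourier series of the Dirac comb suggests the variables
\[
A_{N,m}=\sqrt N\int_0^1e^{2\pi\rmi mNs}\,\phi_s:(X^N_s\otimes X^N_s-\Id)\,\rmd s,\qquad m\in\mathbb Z .
\]
We verify the hypotheses of Proposition \ref{prop:twolevel} for $A_N=A_{N,0}$ and $R_N=F_N-A_N$. The proof of \eqref{eq:basic}, with integrals in place of sums, gives $\|A_N\|_\op\le CN^{-c_0}$.

\emph{Step 1: covariances of the modes.} Define $\rho_{N,M}$ by $\E(X^N_s\otimes X^M_{s+u})=\rho_{N,M}(u)\Id$, and let $\Psi(u,x)=\int\phi_s:\phi_{s+u}\,e^{2\pi\rmi xs}\rmd s$. Then
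\begin{equation}\label{eq:modes}
\E A_{N,m}\overline{A_{M,m'}}=2\sqrt{NM}\int_\R\rho_{N,M}(u)^2e^{-2\pi\rmi m'Mu}\,\Psi(u,mN-m'M)\,\rmd u .
\end{equation}
The functions $s\mapsto\phi_s:\phi_{s+u}$ have uniformly bounded variation, so $|\Psi(u,x)|\le C/(1+|x|)$.

The function $\rho$ is the Fourier transform of $\psi(\xi)=c_H(\frac{\sin\pi\xi}{\pi\xi})^2|\xi|^{1-2H}$, which lies in $L^1\cap L^2$ because $H<\frac34$. Likewise, $\rho_{N,M}$ is the Fourier transform of a function with modulus $(\psi(\xi/N)\psi(\xi/M)/(NM))^{1/2}$. By Plancherel's theorem,
\[
2\sqrt{NM}\int\rho_{N,M}(u)^2\rmd u=r(N/M),\qquad r(\lambda):=2\sqrt\lambda\int\psi(\xi)\psi(\lambda\xi)\rmd\xi\le v_0 .
\]
Approximating $\psi$ in $L^2$ by functions with compact support in $\R\setminus\{0\}$, we see that $r(\lambda)\to0$ as $|\ln\lambda|\to\infty$. We have shown that
\begin{equation}\label{eq:resonance}
\big|\E A_{N,m}\overline{A_{M,m'}}\big|\le\frac{C\,r(N/M)}{1+|mN-m'M|}.
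\end{equation}

\emph{Step 2: finitely many modes suffice.} We have $\hat q=2\psi*\psi>0$. The periodization of $q$ is continuous and has the positive Fourier coefficients $\hat q(m)$. By Fej\'er's theorem, $\sum_kq(k)=\sum_m\hat q(m)$. Thus
\[
v_0=\hat q(0)>0,\qquad v_1=\sum_{m\ne0}\hat q(m)>0 .
\]
Dominated convergence in \eqref{eq:variance} and \eqref{eq:modes} gives $\E F_N^2\to\sum_kq(k)$ and $\E|A_{N,m}|^2\to\hat q(m)$. In the same way,
\[
\E F_N\overline{A_{N,m}}=\int_\R q(x)e^{-2\pi\rmi mx}\,\frac1N\sum_i\phi_{i/N}:\phi_{(i+x)/N}\,\rmd x\longrightarrow\hat q(m).
\]
By \eqref{eq:resonance}, $\E A_{N,m}\overline{A_{N,m'}}\to0$ for $m\ne m'$. Hence, for every $L\ge0$,
\begin{equation}\label{eq:truncation}
\lim_{N\to\infty}\Big\|R_N-\sum_{1\le|m|\le L}A_{N,m}\Big\|_2^2=\sum_{|m|>L}\hat q(m),
\end{equation}
and the right-hand side tends to zero as $L\to\infty$.

\emph{Step 3: conditions (a)--(d).} Step 2 gives $\E A_N^2\to v_0$ and, with $L=0$, $\E R_N^2\to v_1$. Given $\eta$, choose $L$ so that, for large $N$ and $M$, replacing $R_N$ and $R_M$ by the sums in \eqref{eq:truncation} changes each of $\E A_NR_M$, $\E F_NF_M$ and $\E R_NR_M$ by at most $\eta/2$. After this replacement, \eqref{eq:resonance} bounds the first by $C_L/M$ and the second by $C_Lr(N/M)$. This proves (a) and (c). The third can exceed $\eta/2$ in absolute value only if $|mN-m'M|\le C_L/\eta$ for some $1\le|m|,|m'|\le L$. For a given $N$, the number of such $M$ is bounded in terms of $L$ and $\eta$. This proves (d).

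For (b), note that $\rho_{N,M}(x/N)=\rho_{1,M/N}(x)$. This is at most $C(1+|x|)^{2H-2}$ in absolute value when $M/N\in[\frac12,2]$, and it tends to $\rho(x)$ as $M/N\to1$. By \eqref{eq:modes}, $\E A_NA_M\to v_0$ as $N\to\infty$ and $M/N\to1$, which proves (b).

\emph{Step 4: the measure $\tilde S_N$.} Put $\tilde A_N=A_N-2^{-1/2}A_{2N}$ and $\tilde R_N=R_N-2^{-1/2}R_{2N}$. Apart from the limits of the variances, the hypotheses of Proposition \ref{prop:twolevel} follow from Step 3 by bilinearity. Since $X^N_s=2^{-H}(X^{2N}_s+X^{2N}_{s+1/(2N)})$, we have
\[
\rho_{N,2N}\big(\tfrac x{2N}\big)=\tilde\rho(x):=2^{-H}(\rho(x)+\rho(x-1)).
\]
As in Step 2, $\E F_NF_{2N}\to\sqrt2\sum_k\tilde\rho(k)^2$ and $\E A_NA_{2N}\to\sqrt2\int\tilde\rho^2$. Since $\tilde q=\frac32q-2\tilde\rho^2$, it follows that $\E\tilde S_N(\phi)^2\to\sum_k\tilde q(k)$ and $\E\tilde A_N^2\to\tilde v_0$. Hence $\E\tilde R_N^2\to\tilde v_1$. Finally, the triangle inequality gives $\tilde v_i\ge(1-2^{-1/2})^2v_i>0$ for $i=0,1$.
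\end{proof}

Next we prove the a priori bounds required by Theorem \ref{thm:transfer}. They must be of order exactly $\sqrt{\ln n}$. The second one concerns the third chaos, where hypercontractivity gives a larger power of $\ln n$.

\begin{lemma}\label{lem:apriori}
Let $H<\frac34$, $\alpha<H$ and $\beta<\frac12$. Almost surely, $[S_{N_n}]_{\beta,J(N_n)}=\mathcal O(\sqrt{\ln n})$. If $H\le\frac12$, then also $[B;S_{N_n}]_{\alpha,1/2,J(N_n)}=\mathcal O(\sqrt{\ln n})$ almost surely.
\end{lemma}
\begin{proof}
Write $N=N_n$ with $n\ge2$, and let $I\in\clD_j$ with $j\le J(N)$. Interpolating the two bounds in \eqref{eq:basic} gives $\|S_N(I)\|_\op\le C|I|^\beta N^{-c}$. Apply \eqref{eq:tail} to $\pm S_N(I)$ with $z=2\ln n+j\le4\ln N$. The probabilities are summable over $n$, $j$ and $I$. So, almost surely,
\[
|S_N(I)|\le C\big(|I|^{1/2}\sqrt{\ln n+j}+|I|^\beta\big)\le C|I|^\beta\sqrt{\ln n}.
\]
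Together with \eqref{eq:atoms}, this proves the first claim.

Now let $H\le\frac12$ and $j\le m\le J(N)$. Put $G_i=B_{t_i}-B_{\fl{t_i}m}$ and
\[
\Xi(I,m)=N^{-1/2}\sum_{t_i\in I}G_i\otimes(X^N_{t_i}\otimes X^N_{t_i}-\Id).
\]
We must show that $|\Xi(I,m)|\le C2^{-m\alpha}|I|^{1/2}\sqrt{\ln n}$. Let $m_*=\lceil\frac18\log_2N\rceil$, which is at most $J(N)$.

\emph{Fine scales, $m\ge m_*$.} The component of $\Xi(I,m)$ in the third chaos has variance at most
\[
\frac CN\sum_{t_i,t_k\in I}\|G_i\|_2\|G_k\|_2\,\rho(i-k)^2\le C2^{-2mH}|I| .
\]
The component in the first chaos is a linear combination of the entries of $N^{-1/2}X^N_{t_i}$, $t_i\in I$, with coefficients bounded by $C|\E(G_i\otimes X^N_{t_i})|$. Since $|(u+h)^{2H}-u^{2H}-h^{2H}|\le h^{2H}$ for $u,h\ge0$, these coefficients are $\mathcal O(N^{-H})$. As $\sum_k|\rho(k)|<\infty$, this component has variance at most $CN^{-2H}|I|$. Thus $\|\Xi(I,m)\|_2\le C2^{-mH}|I|^{1/2}$. By \eqref{eq:hyper} with $\epsilon=(H-\alpha)/8$, almost surely,
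\begin{equation}\label{eq:fine}
|\Xi(I,m)|\le C2^{-m\alpha}|I|^{1/2}\qquad\text{whenever }m\ge m_* .
\end{equation}

\emph{Coarse scales, $m<m_*$.} By \eqref{eq:fine}, it suffices to bound
\[
\Xi(I,m)-\Xi(I,m_*)=\sum_{I'\in\clD_{m_*},\,I'\subset I}b_{I'}\otimes S_N(I'),
\]
where $b_{I'}=B_a-B_{\fl am}$ and $a$ is the left endpoint of $I'$. Let $\bar b=\max|b_{I'}|$. Let $P$ be the orthogonal projection of $\mathfrak H$ onto the subspace that corresponds to the values of $B$ on the grid $2^{-m_*}\mathbb Z\cap[0,1]$. Its rank is at most $2KN^{1/8}$.

For $F$ in the second chaos, let $F^\perp$ be the element with operator $(1-P)T_F(1-P)$. The map $F\mapsto F^\perp$ is linear and increases neither norm. The family of all $F^\perp$ is independent of the family $(b_{I'})$. Since $T_F-T_{F^\perp}=PT_F+(1-P)T_FP$, we also have
\[
\|F-F^\perp\|_2\le C(\operatorname{rank}P)^{1/2}\|F\|_\op .
\]
By \eqref{eq:basic}, $\|S_N(I')-S_N(I')^\perp\|_2\le CN^{-7/16}$. By \eqref{eq:hyper}, all these differences are almost surely at most $CN^{-1/4}$. So replacing $S_N(I')$ by $S_N(I')^\perp$ changes the sum by at most $C\bar b|I|2^{m_*}N^{-1/4}\le C\bar b|I|$.

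Conditionally on $(b_{I'})$, the new sum lies in the second chaos. By \eqref{eq:basic}, its $L^2$-norm is at most $C\bar b|I|^{1/2}$ and its operator norm is at most $C\bar bN^{-1/2}$. Apply \eqref{eq:tail} conditionally, with $z=2\ln n+m\le4\ln N$. There are at most $2^{m+1}$ choices of $I$, so the probabilities are summable over $n$, $m$ and $I$. Since $|I|\ge N^{-1/8}$, we obtain, almost surely,
\[
|\Xi(I,m)-\Xi(I,m_*)|\le C\bar b\big(|I|^{1/2}\sqrt z+N^{-1/2}z\big)\le C\bar b|I|^{1/2}\sqrt{\ln n+m}.
\]
Finally, $\bar b\le[B]_{\alpha'}2^{-m\alpha'}$ for any $\alpha'\in(\alpha,H)$, and this absorbs the factor $\sqrt{1+m}$.
\end{proof}

\subsection{The case $H\ge3/4$}
In this range the low frequencies dominate, and we compare $S_N$ with a martingale obtained by spectral truncation (compare \cite{DM}). Let $\dot B^\lambda_s$ be the random vector whose $k$-th entry is $B(g)$, where $\hat g(\xi)=e^{-2\pi\rmi\xi s}1_{|\xi|\le\lambda}\,e_k$. Then $\E(\dot B^\lambda_s\otimes\dot B^\lambda_{s+u})=\sfk_\lambda(u)\Id$, with
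\[
\sfk_\lambda(u)=c_H\int_{|\xi|\le\lambda}|\xi|^{1-2H}e^{2\pi\rmi\xi u}\rmd\xi .
\]
As $\lambda\to\infty$, this converges to $\sfk(u)=H(2H-1)|u|^{2H-2}$ for $u\neq0$. The trivial bound and an integration by parts in the tail of the integral give
\begin{equation}\label{eq:kernel}
|\sfk_\lambda(u)-\sfk(u)|\le C\lambda^{1-2H}|u|^{-1},\qquad|\sfk_\lambda(u)|\le C\min(\lambda^{2-2H},|u|^{2H-2}).
\end{equation}
Let $Q_\lambda$ be the measure on $[0,1)$ with density $\dot B^\lambda_s\otimes\dot B^\lambda_s-\sfk_\lambda(0)\Id$. Disjoint frequency bands are independent, so $\lambda\mapsto Q_\lambda(\phi)$ is a martingale for every bounded deterministic $\phi$.

\begin{lemma}\label{lem:lowpass}
Let $H\ge\frac34$. Then $\|Q_\lambda(\phi)\|_\op\le C\|\phi\|_\infty$ for all $\lambda\ge1$. Let $N\ge2$, $\lambda\in\{N/2,N\}$, and let $I$ be a dyadic interval with $|I|\ge1/N$. Then $\Delta=N^{3/2-2H}S_N(I)-Q_\lambda(I)$ satisfies
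\begin{equation}\label{eq:lowpass}
\|\Delta\|_2\le CN^{3/2-2H}|I|^{1/2},\qquad\|\Delta\|_\op\le CN^{1/2-H}.
\end{equation}
Almost surely, for all such $N$, $\lambda$ and $I$,
\begin{equation}\label{eq:lowpassas}
|\Delta|\le C|I|^{1/3}\sqrt{\ln N}\quad\text{if }H=\tfrac34,\qquad|\Delta|\le C|I|^{1/3}N^{-c}\quad\text{if }H>\tfrac34 .
\end{equation}
\end{lemma}
\begin{proof}
Put $Y_s=N\delta B_{t_it_{i+1}}$ for $s$ in the cell $[t_i,t_{i+1})$, and let $I_N$ be the union of the cells with $t_i\in I$. Then
\[
N^{3/2-2H}S_N(I)=\int_{I_N}\big(Y_s\otimes Y_s-\E(Y_s\otimes Y_s)\big)\rmd s .
\]
The symmetric difference of $I$ and $I_N$ has measure at most $2/N$. So $\|Q_\lambda(I)-Q_\lambda(I_N)\|_2\le CN^{1-2H}$, which is within both bounds in \eqref{eq:lowpass}. We may therefore replace $Q_\lambda(I)$ by $Q_\lambda(I_N)$.

For a unit matrix $\phi\in\Sym$ we then have
\[
\|\phi:\Delta\|_2^2=2\iint_{I_N\times I_N}\big(\sfk^{(1)}(s,t)^2+\sfk_\lambda(t-s)^2-2\sfk^{(2)}(s,t)^2\big)\rmd s\,\rmd t .
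\]
Here $\sfk^{(1)}$ is the average of $\sfk$ over the cells of $s$ and $t$, and $\sfk^{(2)}$ is the average of $\sfk_\lambda(t-\cdot)$ over the cell of $s$. All three kernels are bounded by $CN^{2-2H}$. For $|t-s|\ge4/N$, each differs from $\sfk(t-s)$ by at most $CN^{1-2H}|t-s|^{-1}$, by \eqref{eq:kernel} and the mean value theorem. The integrand is therefore at most $CN^{4-4H}(1+N|t-s|)^{2H-3}$ in absolute value. This gives the first bound in \eqref{eq:lowpass}.

For the operator norms, let $g\in\mathfrak H$ be a unit vector and put $h^\lambda_s=\E(\dot B^\lambda_sB(g))$. The Fourier transform of $h^\lambda$ is $c_H|\xi|^{1-2H}\hat g(\xi)1_{|\xi|\le\lambda}$. Hence, for $\lambda'\ge\lambda\ge1$,
\[
\|h^1\|_\infty\le C,\qquad\|h^{\lambda'}-h^\lambda\|_{L^2(\R)}\le C\lambda^{1/2-H},\qquad\|\partial_sh^\lambda\|_{L^2(\R)}\le C\lambda^{3/2-H}.
\]
Thus $h^\lambda$ is bounded in $L^2[0,1]$ and converges there to some $h$. The quadratic form of $Q_\lambda(\phi)$ at $g$ is $\int\phi:h^\lambda\otimes h^\lambda$, which proves the first claim of the lemma. The function $\bar h_s=\E(Y_sB(g))$ is the average of $h$ over the cell of $s$. By the Poincar\'e inequality on each cell,
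\[
\|\bar h-h^\lambda\|_{L^2[0,1]}\le\|h-h^\lambda\|_{L^2[0,1]}+N^{-1}\|\partial_sh^\lambda\|_{L^2[0,1]}\le CN^{1/2-H}.
\]
The quadratic form of $\phi:\Delta$ at $g$ is $\int_{I_N}\phi:(\bar h\otimes\bar h-h^\lambda\otimes h^\lambda)$, and the second bound in \eqref{eq:lowpass} follows.

For $H>\frac34$, \eqref{eq:lowpassas} follows from \eqref{eq:hyper}. For $H=\frac34$, interpolation in \eqref{eq:lowpass} gives $\|\Delta\|_\op\le C|I|^{1/3}N^{-1/12}$. We then use \eqref{eq:tail} with $z=3\ln N$ and the Borel--Cantelli lemma.
\end{proof}

For $H>\frac34$, \eqref{eq:kernel} gives $\|Q_\lambda([s,t))\|_2\le C|t-s|^{2H-1}$. Hence the martingale $Q_N([0,t))$ converges almost surely and in $L^2$ to a limit $Z_t$. By hypercontractivity and Kolmogorov's criterion, $Z$ has a version in $C^{1/2}$. By \eqref{eq:lowpass}, $Z_t$ is the $L^2$-limit of $N^{3/2-2H}S_N([0,t))$ at dyadic times. So $Z$ is the matrix-valued Rosenblatt process associated with $B$; see \cite{NNT,NZ}.

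\begin{proposition}\label{prop:long}
Let $H\ge\frac34$. Almost surely,
\begin{equation}\label{eq:apriorilong}
[S_{N_n}]_{1/3,J(N_n)}+[S_{2N_n}]_{1/3,J(N_n)}=\mathcal O(\Gamma_n).
\end{equation}
If $H=\frac34$, then \eqref{eq:scalar} holds almost surely for every step function $\phi$. If $H>\frac34$, then $S_{N_n}([a,b))/\Gamma_n$ and $\tilde S_{N_n}([a,b))/\tilde\Gamma_n$ converge almost surely to $\delta Z_{ab}$ for every dyadic interval $[a,b)$.
\end{proposition}
\begin{proof}
By \eqref{eq:lowpassas}, we may replace $S_N(I)$ by $N^{2H-3/2}Q_N(I)$ and $S_{2N}(I)$ by $(2N)^{2H-3/2}Q_N(I)$. For $N=N_n$ the error is $o(\Gamma_n)|I|^{1/3}$, because $\ell_n\to\infty$. This replaces $\tilde S_N$ by $(1-2^{2H-2})N^{2H-3/2}Q_N$. The total variation terms in \eqref{eq:apriorilong} are covered by \eqref{eq:atoms}. It therefore suffices to study $Q_N$.

Let $H>\frac34$. The maximal form of \eqref{eq:tail} with $z=j+1$ shows that, almost surely, $\sup_N|Q_N(I)|\le C(j+1)|I|^{2H-1}\le C|I|^{1/3}$ for all $j$ and $I\in\clD_j$. This and the definition of $Z$ prove the claims.

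Let $H=\frac34$. The numbers $\ln N_n$ with $\ell_n=\ell$ lie in a single octave and are at least $2^{\ell-2}$. For $\ell\ge2$, let $M$ be the largest such $N_n$ and put $L=\ln M$. For $I\in\clD_j$, \eqref{eq:kernel} and Lemma \ref{lem:lowpass} give
\[
\|Q_M(I)\|_2\le C(|I|L)^{1/2},\qquad\|Q_M(I)\|_\op\le C\min\big(1,(|I|L)^{1/2}\big)\le C(|I|L)^{2/5}.
\]
Apply the maximal form of \eqref{eq:tail} with $z=2\ln\ell+j$. Almost surely, for all $\ell\ge2$ and all $I$,
\[
\max_{N\le M}|Q_N(I)|\le C\big((|I|Lz)^{1/2}+(|I|L)^{2/5}z\big)\le C|I|^{1/3}\sqrt{L\ln\ell}.
\]
This proves \eqref{eq:apriorilong}.

Now let $\phi$ be a step function with $\|\phi\|=1$. In \eqref{eq:variance} the inner average is $1+\mathcal O((1+|k|)/N)$, and $2\rho(k)^2\sim\frac9{32}|k|^{-1}$. Together with Lemma \ref{lem:lowpass}, this gives
\[
\|Q_N(\phi)\|_2^2\sim\tfrac9{16}\ln N,\qquad\|Q_N(\phi)\|_\op\le C .
\]
Fix $\eta>0$. Split the indices with $\ell_n=\ell$ into at most $C_\eta$ blocks, on each of which $\ln N_n$ varies by a factor of at most $1+\eta$. On each block apply the maximal form of \eqref{eq:tail} with $z=(1+\eta)\ln\ell$. The probabilities are summable and $z=o(\Gamma_n)$. Hence $\limsup_nQ_{N_n}(\phi)/\Gamma_n\le1+\eta$ almost surely, and $\eta$ is arbitrary.

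For the lower bound, choose for each $\ell$ a number $M_\ell=N_n$ with $\ell_n=\ell$, and put $F_\ell=Q_{M_\ell}(\phi)/(\frac34\sqrt{\ln M_\ell})$. Then $\E F_\ell^2\to1$ and $\|F_\ell\|_\op\le C2^{-\ell/2}$. Let $D\ge3$. If $\ell'\ge\ell+D$, the martingale property gives
\[
\E F_\ell F_{\ell'}=(\ln M_\ell/\ln M_{\ell'})^{1/2}\,\E F_\ell^2\le2^{(1-D)/2}\,\E F_\ell^2 .
\]
For large $m$, apply Lemma \ref{lem:SF} to the $F_\ell$ with $\ell\in[m/2,m]$ divisible by $D$, and to independent Gaussian variables of variance $1-2^{1-D/2}$. Letting $m\to\infty$ and then $D\to\infty$, we get $\liminf_m\E\max_{\ell\le m}F_\ell/\sqrt{2\ln m}\ge1$. By Lemma \ref{lem:fatou}, $\limsup_\ell F_\ell/\sqrt{2\ln\ell}=1$ almost surely. This proves \eqref{eq:scalar}.
\end{proof}

\subsection{Controlled paths and fractional diffusions}
We first pass from step functions to controlled weights. The step from linear functionals to the full set of limit points is classical in the theory of the law of the iterated logarithm; see \cite{Kuelbs}.

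\begin{proposition}\label{prop:weighted}
Let $\mu_n$ be either $S_{N_n}/\Gamma_n$ or $\tilde S_{N_n}/\tilde\Gamma_n$. The following holds almost surely.
\begin{enumerate}[(i)]
\item Let $H\le\frac34$. Every subsequence has a further subsequence along which, for some $g\in\mathcal K$,
\begin{equation}\label{eq:weighted}
\int_{[0,t)}w:\rmd\mu_n\longrightarrow\int_0^tw_s:g_s\,\rmd s\quad\text{uniformly in $t$, for all $\Sym$-valued }w\in\mathscr W .
\end{equation}
Conversely, for every $g\in\mathcal K$, \eqref{eq:weighted} holds along some subsequence.
\item Let $H>\frac34$. Then $\int_{[0,t)}w:\rmd\mu_n\to\int_0^tw:\rmd Z$ uniformly in $t$, for all $\Sym$-valued $w\in\mathscr W$.
\end{enumerate}
\end{proposition}
\begin{proof}
The bounds required in Theorem \ref{thm:transfer} hold almost surely with $J_n=J(N_n)$. For $H<\frac34$, apply Lemma \ref{lem:apriori} to the sequences $(N_n)$ and $(2N_n)$, with $\alpha$ close to $H$ and $\beta$ close to $\frac12$. The condition $2\alpha+\beta>1$ can be met because $H>\frac14$. For $H\ge\frac34$, use \eqref{eq:apriorilong} with $\beta=\frac13$ and $\alpha>\frac23$. Part (ii) now follows from Proposition \ref{prop:long}.

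Let $H\le\frac34$. Almost surely, $\limsup_n\mu_n(\phi)=\|\phi\|$ for all step functions with rational entries. The families $(\mu_n(I))_I$, indexed by the dyadic intervals, form a relatively compact sequence in a countable product of copies of $\Sym$. Let $\mathcal C$ be its set of limit points, which is closed. A point of $\mathcal C$ defines a linear functional on step functions that is bounded by $\|\cdot\|$. By the Riesz theorem it has the form $(\int_Ig)_I$ with $g\in\mathcal K$. We may thus regard $\mathcal C$ as a weakly closed subset of $\mathcal K$.

For a rational step function $\phi\ne0$, some $g\in\mathcal C$ satisfies $\int\phi:g=\|\phi\|$, and this forces $g=\phi/\|\phi\|$. These functions are dense in the unit sphere. The sphere is weakly dense in $\mathcal K$ because the dimension is infinite. Hence $\mathcal C=\mathcal K$. Theorem \ref{thm:transfer} with $\xi=\int_0^\cdot g$ completes the proof.
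\end{proof}

It remains to check the hypothesis of Proposition \ref{prop:reduction}. We use that the increments of fBm on distant intervals generate almost orthogonal Gaussian spaces, a property studied in \cite{NS}.

\begin{lemma}\label{lem:local}
If $H\le\frac12$, then \eqref{eq:nubound} holds almost surely.
\end{lemma}
\begin{proof}
Let $P_i$ be the orthogonal projection of $\mathfrak H$ onto the closed subspace generated by the increments of $B$ on $[t_i,t_{i+1}]$. We claim that
\begin{equation}\label{eq:angle}
\|P_iP_k\|\le C(1-2H)|i-k|^{2H-2}\qquad\text{for }|i-k|\ge2 .
\end{equation}
By scaling and the independence of the components, we may take $K=1$ and cells of length one. Let $g$ be piecewise constant and supported in one cell. Then $|\hat g|\le\|g\|_{L^1}\le\|g\|_{L^2}$, so $\int_{|\xi|\le1/4}|\hat g|^2\le\frac12\|g\|_{L^2}^2$. Since $H\le\frac12$, it follows that
\[
\|g\|_{L^1}^2\le\|g\|_{L^2}^2\le2\int_{|\xi|>1/4}|\hat g(\xi)|^2\rmd\xi\le C\|g\|_{\mathfrak H}^2 .
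\]
If $g$ and $g'$ are supported in cells that do not touch, then $\langle g,g'\rangle_{\mathfrak H}=H(2H-1)\iint g_sg'_t|t-s|^{2H-2}\rmd s\,\rmd t$. This proves \eqref{eq:angle}.

The variable $\zeta_i^N$ in \eqref{eq:nu} has components only in the chaoses of orders one and three, and $\|\zeta^N_i\|_2\le CN^{-1-H}$. It is measurable with respect to the increments on $[t_i,t_{i+1}]$, so its kernels lie in tensor powers of the range of $P_i$. Since $\|(P_iP_k)^{\otimes3}\|\le\|P_iP_k\|$, we get
\[
|\E(\zeta^N_i\otimes\zeta^N_k)|\le CN^{-2-2H}\|P_iP_k\| .
\]
The right-hand side of \eqref{eq:angle} is summable in $k$. Hence $\|\nu_N(I)\|_2\le CN^{-1/2-H}|I|^{1/2}$ for dyadic $I$ with $|I|\ge1/N$. Now apply \eqref{eq:hyper} to these variables and to the $\zeta_i^N$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $H\in(\frac14,1)$, let $N_1<N_2<\cdots$ be positive integers, and let $\Gamma_n$ be as in Definition \ref{def:rates}. On a single event of probability one, the following holds for every $x\in\mathscr X$.
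\begin{enumerate}[(i)]
\item If $H\le\frac34$, then the sequence $\sqrt{N_n}\,\Gamma_n^{-1}\clE^{N_n}(x)$ is relatively compact in the uniform norm. Its set of limit points is
\[
\Big\{t\mapsto\int_0^t|x'_s|^2h_s\,\rmd s\ :\ \int_0^1h_s^2\,\rmd s\le1\Big\}.
\]
In particular, for every $t\in[0,1]$ and either choice of sign,
\[
\limsup_{n\to\infty}\pm\frac{\sqrt{N_n}}{\Gamma_n}\clE^{N_n}_t(x)=\limsup_{n\to\infty}\frac{\sqrt{N_n}}{\Gamma_n}\sup_{s\le t}|\clE_s^{N_n}(x)|=\Big(\int_0^t|x'_s|^4\rmd s\Big)^{1/2}.
\]
\item If $H>\frac34$, then, uniformly in $t$,
\[
N_n^{2-2H}\clE^{N_n}_t(x)\longrightarrow\mathcal L_t(x):=\int_0^tx'_s\otimes x'_s:\rmd Z_s+2\int_0^tx^\circ_sx'_s\,\rmd B_s+\int_0^t(x^\circ_s)^2\rmd s .
\]
\end{enumerate}
This applies to $x=f(y)$ for every solution $y$ of \eqref{eq:rde} and every test function $f$ as in Section \ref{sec:controlled}, with $x'=(\sigma_k[f](y))_k$ and $x^\circ=u[f](y)$.
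\end{theorem}
\begin{proof}
By Lemma \ref{lem:local}, \eqref{eq:reduction} holds almost surely for all $x\in\mathscr X$. Apply Proposition \ref{prop:weighted} with $w=x'\otimes x'$. This gives (ii).

For $H\le\frac34$, the last term in \eqref{eq:reduction} is $\mathcal O(N^{-1/2})$, and $\Gamma_n\to\infty$. So the sequence is relatively compact, and its limit points are the functions $\int_0^\cdot x'\otimes x':g$ with $g\in\mathcal K$. We can write $x'\otimes x':g=|x'|^2h$ with $|h|\le|g|$. Conversely, a given $h$ is obtained from $g=h\,x'\otimes x'/|x'|^2$, with $g=0$ where $x'=0$. The upper limits follow from the Cauchy--Schwarz inequality and its case of equality.
\end{proof}

\begin{remark}\label{rem:needed}
For $H<\frac12$, the theorem is false if $x$ is only assumed to be controlled to first order. Let $K=1$ and $\bar B_t=B(g_t)$, where $\hat g_t(\xi)=|\xi|^{-H}\widehat{1_{[0,t]}}(\xi)$. Then $\bar B$ is a multiple of an fBm with index $2H$, so $x=B+\bar B$ belongs to $\mathscr W$ with $x'=1$. We have $\E(\delta B_{st}\delta\bar B_{st})=c|t-s|^{3H}$ with $c>0$. Joint self-similarity, the ergodic theorem and \eqref{eq:basic} give $N^H(\langle x\rangle_1^{(1-2H),N}-1)\to2c$ in probability.
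\end{remark}

\section{Estimating parameters for fractional diffusions}

In this section $y$ solves \eqref{eq:rde} under the assumptions of Section \ref{sec:controlled}. As before, $H\in(\frac14,1)$ and the sequence $(N_n)$ is arbitrary.

\subsection{Estimating the Hurst index}
We consider the ratio estimator
\[
H_N=\frac12\Bigg(1-\log_2\frac{\sum_{j=1}^d\langle y^j\rangle_1^{(0),2N}}{\sum_{j=1}^d\langle y^j\rangle_1^{(0),N}}\Bigg),
\]
which for $N=2^n$ is the estimator of \cite[Theorem 5.1]{LN}. Let $w_s\in\Sym$ be the matrix with entries $\sigma_k(y_s;\theta)\cdot\sigma_l(y_s;\theta)$, and put $U=\int_0^1\operatorname{tr}w_s\,\rmd s$.

\begin{theorem}\label{thm:H}
Let $\mathsf h_n=\sqrt{N_n}\,\tilde\Gamma_n^{-1}(H_{N_n}-H)$. Almost surely on the event $\{U>0\}$, the sequence $\mathsf h_n$ is bounded. If $H\le\frac34$, its set of limit points is the interval
\[
\Big[-\frac{\|w\|}{2U\ln2},\ \frac{\|w\|}{2U\ln2}\Big].
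\]
If $H>\frac34$, it converges to $(2U\ln2)^{-1}\sum_{j=1}^d\mathcal L_1(y^j)$.
\end{theorem}
\begin{proof}
Let $U_N=\sum_j\langle y^j\rangle^{(1-2H),N}_1=U+\sum_j\clE^N_1(y^j)$. By Theorem \ref{thm:main}, applied to the sequence of all integers, $U_N\to U$. Therefore
\[
H_N-H=\frac1{2\ln2}\ln\frac{U_N}{U_{2N}}=\frac{U_N-U_{2N}}{2U\ln2}\,(1+o(1)).
\]
Since $w=\sum_j(y^j)'\otimes(y^j)'$, \eqref{eq:reduction} gives
\[
U_N-U_{2N}=N^{-1/2}\tilde S_N(w)+
\begin{cases}
\mathcal O(N^{-1/2})&\text{if }H\le\frac34,\\
(1-2^{2H-2})N^{2H-2}\big(\sum_j\mathcal J_1(y^j)+o(1)\big)&\text{if }H>\frac34 .
\end{cases}
\]
Now apply Proposition \ref{prop:weighted} with $\mu_n=\tilde S_{N_n}/\tilde\Gamma_n$.
\end{proof}

\subsection{Estimating parameters of the vector fields}
Let $\Theta$ be a compact subset of a Euclidean space, with $\theta$ in its interior. Assume that $\sigma_k(x;\vartheta)$ and $\partial_\vartheta\sigma_k(x;\vartheta)$ are jointly continuous for $\vartheta$ in a neighborhood of $\Theta$. Given test functions $f_1,\dots,f_M$, define $\R^M$-valued maps by
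\[
\Phi^m(\vartheta)=\sum_{k=1}^K\int_0^1\sigma_k[f_m](y_s;\vartheta)^2\rmd s,\qquad
\Phi^m_N(\vartheta)=\frac1N\sum_{k=1}^K\sum_{i=0}^{N-1}\sigma_k[f_m](y_{t_i};\vartheta)^2 .
\]
Put $Y^m_N=\langle f_m(y)\rangle_1^{(1-2H),N}$ and $\bar Y^m_N=\langle f_m(y)\rangle_1^{(1-2H_N),N}$. Following \cite{LN}, let $\theta_N$ and $\bar\theta_N$ be minimizers over $\Theta$ of $|Y_N-\Phi_N(\vartheta)|$ and $|\bar Y_N-\Phi_N(\vartheta)|$. They correspond to known and unknown $H$, respectively.

Let $\Omega_0$ be the event that $\Phi(\vartheta)\ne\Phi(\theta)$ for all $\vartheta\in\Theta\setminus\{\theta\}$ and that the Jacobian $G=\partial_\vartheta\Phi(\theta)$ is injective. On $\Omega_0$ put $G^+=(G^TG)^{-1}G^T$ and
\[
\Sigma_{mm'}=\int_0^1\Big(\sum_{k=1}^K\sigma_k[f_m](y_s;\theta)\,\sigma_k[f_{m'}](y_s;\theta)\Big)^2\rmd s .
\]

\begin{theorem}\label{thm:theta}
Almost surely on $\Omega_0$, the sequence $\sqrt{N_n}\,\Gamma_n^{-1}(\theta_{N_n}-\theta)$ is bounded. If $H\le\frac34$, its set of limit points is the ellipsoid $\{G^+\Sigma^{1/2}e:e\in\R^M,\ |e|\le1\}$. If $H>\frac34$, it converges to $G^+(\mathcal L_1(f_m(y)))_{m\le M}$. For all $H$, with $\mathsf h_n$ as in Theorem \ref{thm:H},
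\[
\frac{\sqrt{N_n}}{\tilde\Gamma_n\ln N_n}(\bar\theta_{N_n}-\theta)=2\,\mathsf h_n\,G^+\Phi(\theta)+o(1).
\]
\end{theorem}
\begin{proof}
The maps $\Phi_N$ and $\partial_\vartheta\Phi_N$ converge uniformly on $\Theta$ to $\Phi$ and $\partial_\vartheta\Phi$, and $Y_N\to\Phi(\theta)$. By minimality, $\Phi(\theta_N)\to\Phi(\theta)$, so $\theta_N\to\theta$ on $\Omega_0$. For large $N$ the minimizer is interior, and therefore
\[
\partial_\vartheta\Phi_N(\theta_N)^T\big(Y_N-\Phi_N(\theta_N)\big)=0 .
\]
Since $\Phi_N(\theta_N)-\Phi_N(\theta)=(G+o(1))(\theta_N-\theta)$, this gives
\begin{equation}\label{eq:linearize}
\theta_N-\theta=(G^++o(1))\big(Y_N-\Phi_N(\theta)\big).
\end{equation}
By \eqref{eq:riemann}, $Y_N^m-\Phi_N^m(\theta)=\clE_1^N(f_m(y))+o(N^{-1/2})$. For $H>\frac34$ we conclude by Theorem \ref{thm:main}. For $H\le\frac34$, let $w^m=f_m(y)'\otimes f_m(y)'$. By \eqref{eq:reduction} and Proposition \ref{prop:weighted}, the normalized vector $Y_{N_n}-\Phi_{N_n}(\theta)$ is bounded, and its limit points are the vectors $(\int w^m:g)_{m\le M}$ with $g\in\mathcal K$. Since $\Sigma$ is the Gram matrix of the $w^m$, these vectors form the set $\{\Sigma^{1/2}e:|e|\le1\}$.

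On $\Omega_0$ we have $U>0$, since otherwise $G=0$. By Theorem \ref{thm:H}, $(H_N-H)\ln N\to0$ along $N=N_n$. Since $\bar Y_N=N^{2(H_N-H)}Y_N$, we obtain
\[
\bar Y_N-\Phi_N(\theta)=2(H_N-H)\ln N\,\big(\Phi(\theta)+o(1)\big)+\mathcal O(\Gamma_n/\sqrt N).
\]
The derivation of \eqref{eq:linearize} applies equally to $\bar\theta_N$ and $\bar Y_N$. As $\Gamma_n/\tilde\Gamma_n$ is constant, the last claim follows.
\end{proof}

\begin{remark}
The model of \cite[Section 5.2]{LN} is $\sigma_k(\cdot;\vartheta)=\vartheta_k\sigma_k$. Then $\Phi(\vartheta)=X(\vartheta_k^2)_k$, where $X^{mk}=\int_0^1\sigma_k[f_m](y_s)^2\rmd s$. If $\Theta\subset(0,\infty)^K$, then $\Omega_0$ is the event that the columns of $X$ are linearly independent, as assumed there. On this event our minimizers agree with the least squares estimators of \cite{LN} for large $N$. Moreover, $2G^+\Phi(\theta)=\theta\ne0$. So the extra factor $\ln N_n$ for unknown $H$ is really present.
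\end{remark}

\section{Examples}

We close by evaluating the constants in some cases. The values below are exact; we report no simulations.

\subsection{Three families of partitions}
Let $H<\frac34$. If $\inf_nN_{n+1}/N_n>1$, as for dyadic partitions, then the numbers $m_{n,j}$ are bounded. Hence $\sfa(p)=1-p$ and $\kappa=\sqrt{v_0+v_1}$. For $N=2^n$ the exact rate is therefore $\sqrt{\ln\ln N/N}$.

If $N_n$ grows at most polynomially, as for $N_n=n$, then $\Lambda_n(p)\le C\ln n$. Hence $\sfa=0$ on $[0,1]$ and $\kappa=\sqrt{v_1}$. The exact rate is $\sqrt{\ln N/N}$.

Between these cases lies $N_n=n+\lfloor\exp(n^\tau)\rfloor$ with $0<\tau<1$. The first $n$ terms occupy $\mathcal O(n^\tau)$ octaves, and $m_{n,j}=\mathcal O(n^{1-\tau})$. So $\sfa(p)=\min(\tau,1-p)$, and the constant has a phase transition at $\tau_c=v_0/(v_0+v_1)$:
\[
\kappa=\begin{cases}
\sqrt{\tau v_0}+\sqrt{(1-\tau)v_1}&\text{if }\tau\le\tau_c,\\
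\sqrt{v_0+v_1}&\text{if }\tau\ge\tau_c.
\end{cases}
\]
In particular, every value allowed by Remark \ref{rem:profile} occurs.

For $H=\frac34$, both $N_n=n$ and $N_n=2^n$ give $\ell_n\sim\log_2\ln N_n$. The exact rate is then $\sqrt{\ln N\,\ln\ln\ln N/N}$, with the same constant for the two sequences.

\subsection{Brownian noise}
For $H=\frac12$ we have $\rho(x)=(1-|x|)^+$. This gives
\[
v_0=\tfrac43,\qquad v_1=\tfrac23,\qquad\tilde v_0=\tfrac13,\qquad\tilde v_1=\tfrac23,\qquad\tau_c=\tfrac23,
\]
and \eqref{eq:BM} follows from Theorem \ref{thm:main}. For $y=B$ in one dimension, Theorem \ref{thm:H} gives
\[
\limsup_{n\to\infty}\sqrt{\frac{2^n}{\ln n}}\,\big|H_{2^n}-\tfrac12\big|=\frac1{\sqrt2\,\ln2},\qquad
\limsup_{N\to\infty}\sqrt{\frac N{\ln N}}\,\big|H_N-\tfrac12\big|=\frac1{\sqrt3\,\ln2}.
\]

\subsection{A one-dimensional non-linear equation}
The first experiment in \cite{LN} concerns
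\[
\rmd y_t=\theta_1\sin(y_t)\rmd\mathbf B^1_t+\theta_2\cos(y_t)\rmd\mathbf B^2_t,\qquad\theta_1,\theta_2>0,
\]
with $f_1=\sin$, $f_2=\cos$ and dyadic partitions. Put $V_s=\theta_1^2\sin^2y_s+\theta_2^2\cos^2y_s$. The path $y$ is not constant, since its scaled quadratic variation is $\int_0^1V_s\rmd s>0$. The Cauchy--Schwarz inequality then gives
\[
\det X=\Big(\int_0^1\sin^2y_s\cos^2y_s\,\rmd s\Big)^2-\int_0^1\sin^4y_s\,\rmd s\int_0^1\cos^4y_s\,\rmd s<0,
\]
so $\Omega_0$ has probability one when $\Theta\subset(0,\infty)^2$. For $H\in(\frac14,\frac34)$ we obtain, almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac{2^n}{2\ln n}}\,|H_{2^n}-H|=\frac{\big(\sum_k\tilde q(k)\big)^{1/2}}{2\ln2}\cdot\frac{\big(\int_0^1V_s^2\rmd s\big)^{1/2}}{\int_0^1V_s\rmd s}.
\]
The exact orders of $|\theta_{2^n}-\theta|$ and $|\bar\theta_{2^n}-\theta|$ are $2^{-n/2}\sqrt{\ln n}$ and $n2^{-n/2}\sqrt{\ln n}$, respectively.

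\end{document}
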